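# Rational Program Synthesis with Two Outputs per Constraint: A Reduction to Rational Points on Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akshay, Chakraborty, Govind and Joshi ask for programs that, on rational inputs to a non-linear real arithmetic specification, return rational outputs satisfying it or report that there are none. They solve this problem for one output and show that in general it is as hard as Hilbert's tenth problem over $\mathbb Q$. We consider *pairwise* specifications. These may have any number of outputs and any alternation of rational and real quantifiers, but each atom mentions at most two variables besides the inputs. Strict inequalities outside all quantifiers and negations are exempt from this restriction.

We prove that complete synthesis for pairwise specifications is inter-reducible with Hilbert's tenth problem over $\mathbb Q$ *in two unknowns*. It is therefore possible assuming effective Mordell and finiteness of Tate–Shafarevich groups, for which proofs have recently been announced. Three further results need no assumption. If the atoms coupling two variables are bilinear, there is a complete synthesis algorithm. If they do not mention the inputs, a correct program always exists, and for each fixed specification the weakest pre-condition is decidable in polynomial time. Finally, the quantified fragment is maximal: adding any semialgebraic relation that is not a Boolean combination of binary ones yields a specification that no program realizes.

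## 1 Introduction

A program that computes with rational numbers makes no rounding errors. With this motivation, Akshay, Chakraborty, Govind and Joshi [1] introduced the following problem, called $\mathcal{RPS}_{\mathbb Q}$. Given a specification $\varphi(\mathbf X,\mathbf Y)$ in non-linear real arithmetic (NRA), construct a terminating program that maps each rational input $\mathbf A$ to a rational $\mathbf B$ satisfying $\varphi(\mathbf A,\mathbf B)$, or to $\bot$ if there is no such $\mathbf B$. They showed that the problem is inter-reducible with Hilbert's tenth problem over the rationals, $\mathcal{HTP}_{\mathbb Q}$ [1, Theorem 1]. They also gave a complete algorithm for a single output [1, Theorem 5].

Much has happened since. According to recent preprints, $\mathcal{HTP}_{\mathbb Q}$ is undecidable [20, 6], already in 27 unknowns [27]. In the other direction, systems of equations and disequations in two rational unknowns are decidable, assuming effective Mordell and finiteness of Tate–Shafarevich groups [11]. These results classify problems by their total number of unknowns, and they leave little room for complete synthesis. We count instead the unknowns *in each constraint*.

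For an illustration, suppose that $n$ points with rational coordinates must be placed exactly on a circle determined by the input $x$:
$$\bigwedge_{i=1}^n \big(u_i^2+v_i^2=x\big)\ \wedge\ \omega(x,u_1,v_1,\dots,u_n,v_n).$$
Here $\omega$ is any system of strict inequalities, such as a lower bound on the area of the polygon. The multi-output procedure of [1] cannot finish on this specification, even if $n=1$ and $\omega$ is empty. Each branch it generates fixes one coordinate to a constant. Finitely many branches therefore cover only $O(\sqrt B)$ of the positive integers $x\le B$, and miss most primes $x\equiv1 \pmod 4$. However, every equation above involves just two outputs. We show that this is the property that matters, even in the presence of quantifiers.

> **Pairwise specifications** are built with $\wedge$ and $\vee$ from
> - first-order formulas, with quantifiers over $\mathbb Q$ and over $\mathbb R$, in which each atom mentions at most two non-input variables, and
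> - arbitrary strict polynomial inequalities in the inputs and outputs.
>
> The degrees and the numbers of inputs, outputs and quantifiers are unrestricted.

Write $\mathcal{HTP}^2_{\mathbb Q}$ for the problem of deciding whether a polynomial in $\mathbb Q[u,v]$ has a rational zero. Our contributions are as follows.

1. *Theoretical results* (Section 3)
   - (a) On pairwise specifications, $\mathcal{RPS}_{\mathbb Q}$ is inter-reducible with $\mathcal{HTP}^2_{\mathbb Q}$ (Theorem 2). Under the two hypotheses above, it thus has a sound and complete algorithm (Corollary 3).
   - (b) Suppose one further semialgebraic relation is allowed as an atom under the quantifiers. Then either nothing new becomes expressible, or some specification has no program at all (Theorem 4).
2. *Algorithms* (Section 4)
   - (a) Using an oracle for $\mathcal{HTP}^2_{\mathbb Q}$, we eliminate rational and real quantifiers from formulas with two variables per atom, in favour of rationality tests on single variables (Theorem 7).
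   - (b) If the atoms coupling two non-input variables mention no input, a realizing program exists unconditionally. For each fixed specification, the weakest pre-condition is decidable in polynomial time. The oracle is needed only to find the program (Theorem 10).
   - (c) If those atoms are bilinear, there is an unconditional sound and complete synthesis algorithm (Theorem 11).

The classes in 2(b) and 2(c) allow any number of outputs, and each contains all the single-output specifications of [1].

*Related work.* The closest decidability result is that of Fehm and Hu [11, Proposition 4.2], which shortens a conditional argument of Alpöge and Lawrence [3]. It concerns sentences of the language of rings with two existential quantifiers. Under the same hypotheses we handle order, any number of variables and any quantifier prefix. Without a restriction on atoms, the first-order theory of $\mathbb Q$ is undecidable by Robinson's theorem [24], and Sun [28] obtains undecidability for the prefix $\forall^4\exists^3$. Safey El Din and Zhi [25] find rational points in convex semialgebraic sets, a class incomparable with ours. Two variables per constraint is a familiar restriction in linear programming [4].

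Our proofs borrow several ideas. The real closure of the set of rational points of a curve is described by Mazur [18]. Lemma 6 is an effective extension of that description to Boolean combinations of rationality conditions. Günaydın and Hieronymi [12] study the real field with the rational points of one elliptic curve, whereas we allow all curves at once and give up the field operations. The elimination step uses test points in the manner of Loos and Weispfenning [16]. Ordered structures generated by binary relations were studied by Mekler, Rubin and Steinhorn [19]. The real-geometric dichotomy behind Theorem 4 is in the spirit of their work and of the Peterzil–Starchenko trichotomy [22]. Our direct proof of it uses the known device of reading multiplication off derivatives of composed functions [17, 22].

## 2 Preliminaries and Problem statement

An *atom* is an inequality $p\bowtie0$, where $p$ is a polynomial with rational coefficients and ${\bowtie}\in\{<,>,\le,\ge\}$. An equation abbreviates two non-strict atoms. *Formulas* are built from atoms using Boolean connectives, quantifiers over $\mathbb R$ and quantifiers over $\mathbb Q$. A *specification* is a formula whose free variables are divided into inputs $\mathbf X=(x_1,\dots,x_m)$ and outputs $\mathbf Y=(y_1,\dots,y_n)$, with $n\ge1$. Outputs and bound variables are the *non-input* variables. The specifications of [1] are the quantifier-free ones.

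**Definition 1.** A specification is *pairwise* if it is built with $\wedge$ and $\vee$ from

- (a) formulas in which every atom mentions at most two non-input variables, and
- (b) strict atoms $p(\mathbf X,\mathbf Y)>0$.

A *coupling atom* is an atom of a part of type (a) that mentions two non-input variables. A pairwise specification is *rigid* if no coupling atom mentions an input. It is *bilinear* if every coupling atom has degree at most one in each of its two non-input variables.

Thus a quantifier-free specification without negations is pairwise as soon as each non-strict atom mentions at most two outputs. If it has a single output, it has no coupling atoms, so it is both rigid and bilinear.

*Problem statement.* A program *realizes* $\varphi$ if on every $\mathbf A\in\mathbb Q^m$ it terminates, returning some $\mathbf B\in\mathbb Q^n$ with $\varphi(\mathbf A,\mathbf B)$ if one exists and $\bot$ otherwise. We say that $\mathcal{RPS}_{\mathbb Q}$ is *solvable* on a class if an algorithm maps each specification of the class to a program realizing it. The *weakest pre-condition* of $\varphi$ is $\exists\mathbf Y\in\mathbb Q^n\,\varphi(\mathbf X,\mathbf Y)$. "The oracle" always means an oracle for $\mathcal{HTP}^2_{\mathbb Q}$.

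*Form of the programs.* We use the while-programs of [1, Fig. 1], which have polynomial assignments and guards, and we add division by a non-zero value. This addition is needed even for the single-output specification $xy=1$. Indeed, let $x$ be a prime that divides no denominator of a constant in a division-free program. Then no computed value has denominator divisible by $x$, so the program cannot return $1/x$.

A program with division can find the numerators and denominators of its inputs by search, simulate a counter machine, and return quotients. Hence any algorithm for a map $\mathbb Q^m\to\mathbb Q^n\cup\{\bot\}$ can be compiled into a program, and we describe programs as algorithms.

*Semialgebraic sets.* Unless real parameters are mentioned, *semialgebraic* means defined by a quantifier-free formula with rational coefficients. By Tarski's theorem, first-order constructions over $\mathbb R$ preserve this class and are effective. Connected components are also computable. See [5, 7] for these and the other standard facts that we use.

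A *unary function* is a semialgebraic function $\mathbb R\to\mathbb R$. Unary functions are closed under composition and include the real algebraic constants. The value of a unary function at a real algebraic number is a computable real algebraic number, so we can decide whether it is rational. We also use the following fact.

- **(M)** Given a unary function, one can compute finitely many real algebraic numbers such that, on each complementary open interval, the function is analytic and either constant or strictly monotone.

A *binary relation* is a condition $R(z_i,z_j)$ with $R\subseteq\mathbb R^2$ semialgebraic, where $i=j$ is allowed. A subset of $\mathbb R^k$ is *planar* if it is a Boolean combination of binary relations. A *term* is an expression $\gamma(z_i)$ with $\gamma$ a unary function. A *test* is a condition $\gamma(z_i)\in\mathbb Q$.

## 3 Hardness Results and Maximality

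Our main theorem identifies the difficulty of synthesis on the pairwise class.

**Theorem 2.**

1. *There is an algorithm with an oracle for $\mathcal{HTP}^2_{\mathbb Q}$ that, given a pairwise specification $\varphi$ and $\mathbf A\in\mathbb Q^m$, returns some $\mathbf B\in\mathbb Q^n$ with $\varphi(\mathbf A,\mathbf B)$ if one exists, and $\bot$ otherwise.*
2. *$\mathcal{RPS}_{\mathbb Q}$ is solvable on pairwise specifications if and only if $\mathcal{HTP}^2_{\mathbb Q}$ is decidable.*

*Proof.* Part 1 is proved in Sections 4.1–4.4. If $\mathcal{HTP}^2_{\mathbb Q}$ is decidable, replace the oracle by a decision procedure, fix the argument $\varphi$, and compile the resulting algorithm into a program. Conversely, $f(y_1,y_2)=0$ is a pairwise specification without inputs. Synthesizing a program for it and running that program decides whether $f$ has a rational zero. ∎

By [11, Proposition 4.2], $\mathcal{HTP}^2_{\mathbb Q}$ is decidable under the following two hypotheses.

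- **(H1)** *Effective Mordell:* an algorithm lists the rational points of any given smooth projective geometrically integral curve over $\mathbb Q$ of genus at least two, and then stops.
- **(H2)** The Tate–Shafarevich group of every elliptic curve over $\mathbb Q$ is finite.

**Corollary 3.** *Assuming (H1) and (H2), $\mathcal{RPS}_{\mathbb Q}$ is solvable on pairwise specifications. In particular, it is then solvable on all quantifier-free specifications with two outputs.*

As reported in [11], proofs of (H1) and (H2) have been announced in [2] and [21]. We have not checked them, and no other result of this paper depends on them.

The bound of two variables cannot be raised to three, even without quantifiers. Since $2uv=(u+v)^2-u^2-v^2$, every polynomial equation can be rewritten, using extra outputs, as a conjunction of constraints $u=1$, $v=u^2$ and $w=u+v$. Three outputs per atom thus capture all of $\mathcal{HTP}_{\mathbb Q}$, which is undecidable according to [20, 6].

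With quantifiers a stronger statement holds, and it needs none of the recent results. For a semialgebraic $R\subseteq\mathbb R^k$, let $\mathcal L(R)$ be the set of formulas built, with connectives and with real and rational quantifiers, from two kinds of basic formulas: atoms in at most two variables, and expressions $R(v_1,\dots,v_k)$ in which the $v_i$ are variables.

**Theorem 4.** *Let $R\subseteq\mathbb R^k$ be semialgebraic.*

1. *If $R$ is planar, every specification in $\mathcal L(R)$ is equivalent to a rigid pairwise specification and is realized by some program.*
2. *If $R$ is not planar, some specification in $\mathcal L(R)$ with one input and one output is realized by no program.*

*Moreover, one can decide which case holds.*

The proof is in Appendix A. It shows that any non-planar relation defines both addition and multiplication. The relation $u+v<w$ is an example, which explains why the strict atoms in Definition 1(b) are kept outside the quantified parts.

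## 4 Algorithmic procedures for pairwise specifications

The plan is as follows. When a variable is eliminated from a formula with two variables per atom, its value either can move in an interval or is a unary function of *one* other variable. Rationality conditions therefore accumulate on single variables and never involve two variables jointly. A family of such conditions on one variable describes an arc of an algebraic curve, and this is where the oracle is used.

### 4.1 Rational points on curves

A *curve* is a smooth projective integral curve over $\mathbb Q$. If it has a rational point, it is geometrically integral. We rely on four classical results.

- **(C1)** [13, 23] From a presentation of a function field in one variable over $\mathbb Q$, one can compute its curve. One can compute the morphism induced by an inclusion of such fields, and a dense open set on which a given birational map is an isomorphism. Given a rational point, one can compute the genus, an isomorphism with $\mathbb P^1$ in genus zero, and a Weierstrass model in genus one.
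- **(C2)** (Faltings [10]) A curve of genus at least two has finitely many rational points.
- **(C3)** (2-descent [8, Ch. 3], [26, Ch. VIII and X]) Given an elliptic curve $E/\mathbb Q$, one can compute finitely many curves $H_i$ and morphisms $\nu_i:H_i\to E$ such that the non-empty sets $\nu_i(H_i(\mathbb Q))$ are exactly the cosets of $2E(\mathbb Q)$ in $E(\mathbb Q)$. From representatives of these cosets, one can compute a finite generating set of $E(\mathbb Q)$.
- **(C4)** (Hilbert irreducibility [14, Ch. 9]) Let $\pi_j:C_j\to\mathbb P^1$ be finitely many morphisms of curves, each of degree at least two. Then $\mathbb P^1(\mathbb Q)\setminus\bigcup_j\pi_j(C_j(\mathbb Q))$ is dense in $\mathbb P^1(\mathbb R)$.

The next lemma is a routine consequence. Its first step is an explicit case of the fact that a disequation costs no extra unknown [9, Corollary 4.12].

**Lemma 5.** *With the oracle, one can decide whether a given curve $C$ has finitely many rational points, and list them if so. If $C$ is an elliptic curve, one can compute generators of $C(\mathbb Q)$.*

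*Proof.* We first decide whether $C$ has a rational point outside a given finite set $\Sigma\subseteq C(\mathbb Q)$. Write $\mathbb Q(C)=\mathbb Q(u,v)$, with $u$ transcendental and with $v\neq0$ integral over $\mathbb Q[u]$. Let $f=v^d+\sum_{i<d}a_i(u)v^i$ be the minimal polynomial of $v$, so that $a_0\ne0$.

Choose a non-zero $g\in\mathbb Q[u]$ that is divisible by $a_0$ and by the discriminant of $f$, and that vanishes at all finite values of $u$ on $\Sigma$. The open set $C^\circ=\{u\ne\infty,\ g(u)\neq0\}$ avoids $\Sigma$ and is isomorphic to the plane curve $\{f=0,\ g\ne0\}$. Its complement is finite and can be inspected directly. Put
$$F(u,w)=1+\sum_{i<d}a_i(u)\,\big(g(u)w\big)^{d-i}.$$
Every zero of $F$ has $g(u)w\ne0$, and $v$ does not vanish on $C^\circ$. So $v=1/(g(u)w)$ gives a bijection between the rational zeros of $F$ and $C^\circ(\mathbb Q)$. One oracle query settles the question.

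Now decide whether $C(\mathbb Q)$ is empty. If it is not, find a point by search and compute the genus. In genus zero, $C(\mathbb Q)$ is infinite. In genus at least two, repeatedly ask whether there is a point not yet listed, and search for it if so. This stops by (C2).

In genus one, decide which curves $H_i$ of (C3) have a rational point, find one on each, and compute generators of $C(\mathbb Q)$. The group is finite exactly when all generators are torsion. This is decidable by the Nagell–Lutz theorem, and in that case the group can be listed. ∎

### 4.2 Rationality conditions on one variable

The following lemma is the arithmetic core of the procedure. Its negative conditions arise from quantifier alternation.

**Lemma 6.** *Let $\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s$ be unary functions, and let*
$$D=\{u\in\mathbb R:\ \alpha_i(u)\in\mathbb Q\text{ for all }i,\ \ \beta_j(u)\notin\mathbb Q\text{ for all }j\}.$$
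*With the oracle, one can compute a finite set $T$ of real algebraic numbers and a union $U$ of components of $\mathbb R\setminus T$ such that $D\subseteq U\cup T$ and $D\cap U$ is dense in $U$.*

*Proof.* Apply (M) to all the functions, and let $I$ be an open interval of the common subdivision. It suffices either to establish that $D\cap I$ is dense in $I$, or to compute a finite set of algebraic numbers that contains $D\cap I$.

A function that is constant on $I$ gives a decidable condition, which either makes $D\cap I$ empty or can be dropped. So assume that all the functions are analytic and injective on $I$. If $r=0$, then $I\setminus D$ is countable, and $D\cap I$ is dense. Assume from now on that $r\ge1$.

*Step 1: passing to curves.* Inside the field of meromorphic functions on $I$, let
$$K=\mathbb Q(\alpha_1,\dots,\alpha_r),\qquad K_j=K(\beta_j).$$
All generators are algebraic over $\mathbb Q(u)$, and $\alpha_1$ is not constant. So these fields have transcendence degree one over $\mathbb Q$. Polynomial identities among the generators are decidable by Tarski's theorem. Hence a search finds, for each field, a primitive element over $\mathbb Q(\alpha_1)$, its irreducible equation, and expressions for the generators. By (C1) we obtain curves $C,C_j$ and morphisms $\pi_j:C_j\to C$.

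The ratios of the projective coordinates of $C$ lie in $K$, so they are meromorphic functions on $I$. After clearing poles and common zeros locally, they define a continuous semialgebraic map $c:I\to C(\mathbb R)$. The rational function $\alpha_i$ on $C$ takes the value $\alpha_i(u)$ at $c(u)$, so $c$ is injective. In the same way we obtain continuous injective semialgebraic maps $c_j:I\to C_j(\mathbb R)$, and $\pi_j\circ c_j=c$.

The map $(\alpha_1,\dots,\alpha_r)$ is birational from $C$ onto its image. Therefore, for $u$ outside a computable finite set of algebraic numbers, all $\alpha_i(u)$ are rational if and only if $c(u)\in C(\mathbb Q)$. The same holds for $(\alpha_1,\dots,\alpha_r,\beta_j)$ and $c_j$. We may thus replace $D\cap I$ by
$$D'=\{u\in I:\ c(u)\in C(\mathbb Q),\ \ c_j(u)\notin C_j(\mathbb Q)\text{ for all }j\}.$$

Apply Lemma 5 to all the curves. If $C(\mathbb Q)$ is finite, then $D'$ lies in the computable finite set $c^{-1}(C(\mathbb Q))$. If some $\pi_j$ has degree one, it is an isomorphism, and $D'$ is empty.

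In the remaining case, discard every index $j$ for which $C_j(\mathbb Q)$ is finite. This adds only finitely many points to $D'$. It is now enough to show that the new $D'$ is empty or dense in $I$, and to decide which. By (C2), $C$ and all remaining $C_j$ have genus at most one.

*Step 2: $C$ has genus zero.* Here $C\cong\mathbb P^1$. The continuous injection $c$ is a homeomorphism onto an open subset of the circle $\mathbb P^1(\mathbb R)$. If $c(u)$ is rational and lies in no $\pi_j(C_j(\mathbb Q))$, then $u\in D'$. So $D'$ is dense by (C4).

*Step 3: $C$ has genus one.* Every remaining $C_j$ covers $C$, so it also has genus one. Choose rational origins and write $E=C$ and $E_j=C_j$. Then $\pi_j=f_j+P_j$, where $f_j$ is an isogeny over $\mathbb Q$ and $P_j\in E(\mathbb Q)$. Let $N=\prod_j\deg f_j$. A multiple of the dual isogeny gives $f_j^*:E\to E_j$, defined over $\mathbb Q$, with $f_j\circ f_j^*=[N]$ (see [26, Ch. III]).

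Knowing that $c(u)$ has *some* rational preimage in $E_j$ does not tell us whether the particular preimage $c_j(u)$ is rational. To keep track of the branch, we lift the arc. The map $[N]:E(\mathbb C)\to E(\mathbb C)$ is a finite covering, so there is a continuous map
$$q:I\to E(\mathbb C)\qquad\text{with}\qquad Nq(u)=c(u).$$
Regard $E(\mathbb C)$ as a real semialgebraic set. The graph of $q$ is a connected component of $\{(u,Q)\in I\times E(\mathbb C):NQ=c(u)\}$, so $q$ is semialgebraic and computable.

Let $E^0$ be the identity component of $E(\mathbb R)$. It is a circle group of index at most two. The group $\Lambda=2E(\mathbb Q)$ is an infinite subgroup of $E^0$, so it is dense in $E^0$. Fix a rational $u_0\in I$ and put $\Omega=q(u_0)+E^0$.

*Claim A. The map $q$ is a homeomorphism onto an open subset of $\Omega$.*

Since $c(I)$ is connected, $c(u)-c(u_0)\in E^0$. Hence $q(u)-q(u_0)$ lies in $[N]^{-1}(E^0)=E^0+E[N]$, which is a finite disjoint union of compact cosets of $E^0$. By connectedness, it lies in $E^0$. So $q$ is a continuous injection of an open interval into the circle $\Omega$, and the claim follows.

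*Claim B. If $q(u)-q(u')\in E(\mathbb Q)$, then $u\in D'$ if and only if $u'\in D'$.*

For every $u\in I$ we have
$$f_j\big(c_j(u)-f_j^*(q(u))\big)=(c(u)-P_j)-c(u)=-P_j.$$
So the continuous map $c_j-f_j^*\circ q$ takes finitely many values, and is constant. Putting $\lambda=q(u)-q(u')$, we get
$$c_j(u)-c_j(u')=f_j^*(\lambda)\in E_j(\mathbb Q),\qquad c(u)-c(u')=N\lambda\in E(\mathbb Q).$$
Each condition in the definition of $D'$ thus has the same truth value at $u$ and at $u'$. This proves the claim.

Using the generators from Lemma 5, compute representatives of the finite group $E(\mathbb Q)/N\Lambda$. Let $S$ be the set of points $Q\in\Omega$ such that $NQ$ is one of these representatives. It is a computable finite set of algebraic points. For $Q\in S$, put
$$I_Q=q^{-1}(Q+\Lambda).$$

These sets cover $D'$. Indeed, if $u\in D'$, then $c(u)=P+N\lambda$ for a representative $P$ and some $\lambda\in\Lambda$, and then $q(u)-\lambda\in S$. By Claim A, each $I_Q$ is dense in $I$. By Claim B, each $I_Q$ is either contained in $D'$ or disjoint from it.

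To decide which, enumerate $\lambda\in\Lambda$ until $Q+\lambda\in q(I)$. This yields a real algebraic $u\in I_Q$, whose membership in $D'$ we check directly. If the check succeeds for some $Q\in S$, then $D'$ is dense. Otherwise $D'$ is empty. ∎

### 4.3 Eliminating quantifiers

A *normal form* is a Boolean combination of binary relations and tests. It can be evaluated at real algebraic arguments without the oracle.

**Theorem 7.** *With the oracle, every formula whose atoms each mention at most two variables can be converted into a normal form that is equivalent to it for all real values of the free variables. In particular, the truth of such sentences is decidable with the oracle.*

*Proof.* Atoms are normal forms. A rational quantifier over $y$ is a real quantifier guarded by the test $y\in\mathbb Q$, and normal forms are closed under negation. So it suffices to eliminate one real existential quantifier. We may assume that some variable $z_1$ remains free, by adding a dummy variable and setting it to $0$ at the end.

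Pass to disjunctive normal form and move the literals without $y$ outside the quantifier. Binary relations on a given pair of variables are closed under complement and intersection, and a relation on $y$ alone can be viewed as a relation on $(z_1,y)$. We are left with
$$\exists y\,\big(\theta(\mathbf Z,y)\wedge y\in D\big),\qquad\text{where }\ \theta=\bigwedge_{i=1}^kR_i(z_i,y) \tag{1}$$
and $D$ is as in Lemma 6. Compute $T$ and $U$ for $D$.

The number of boundary points of the fibre $R_i(a)=\{y:R_i(a,y)\}$ has a computable bound independent of $a$. For each $\ell$ up to this bound, let $\gamma_{i\ell}(a)$ be the $\ell$-th smallest boundary point, or $0$ if there is none. This is a unary function. Let $\mathcal T$ consist of the terms $\gamma_{i\ell}(z_i)$ and of the elements of $T$, viewed as constant terms in $z_1$. Put $\Theta=U\cap\bigcap_iR_i(z_i)$. We claim that (1) is equivalent to
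$$\bigvee_{t\in\mathcal T}\big(\theta(\mathbf Z,t)\wedge t\in D\big)\ \ \vee\ \ \big(\Theta\text{ has non-empty interior}\big). \tag{2}$$
A witness for (1) that is not the value of a term in $\mathcal T$ lies in $U$ and in the interior of every $R_i(z_i)$. So (1) implies (2). Conversely, every non-empty open interval in $\Theta$ meets $D$, since $D\cap U$ is dense in $U$. So (2) implies (1).

It remains to write (2) as a normal form. Let $t=\gamma(z_j)$. Then $R_i(z_i,t)$ is a binary relation on $(z_i,z_j)$. The condition $t\in D$ is a conjunction of tests and negated tests on $z_j$, obtained by composing with $\gamma$.

The set $\Theta$ is a finite union of points and intervals, and all its boundary points are values of terms in $\mathcal T$. So it has non-empty interior exactly when it contains an interval $(-\infty,b)$, or an interval $(t,t+\varepsilon)$ with $t\in\mathcal T$ and $\varepsilon>0$. A finite intersection contains some interval $(t,t+\varepsilon)$ if and only if each of its members does, and likewise for $(-\infty,b)$. For $t=\gamma(z_j)$, the condition
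$$\exists\varepsilon>0:\ (t,t+\varepsilon)\subseteq R_i(z_i)$$
is a computable binary relation on $(z_i,z_j)$. The conditions for $U$ and for $(-\infty,b)$ are semialgebraic and involve at most one variable each. ∎

Next we add strict inequalities in any number of variables. They cannot take part in the elimination above, so we let them interact with the rest of the formula only through boxes.

**Lemma 8.** *Let $\mathbf X,\mathbf Y,\mathbf Z$ be disjoint tuples of variables. Let $\psi(\mathbf Z,\mathbf Y)$ be a formula whose atoms each mention at most two variables, and let $\omega(\mathbf X,\mathbf Y)$ be any conjunction of strict atoms. With the oracle, one can convert*
$$\exists\mathbf Y\in\mathbb Q^n\ \big(\psi(\mathbf Z,\mathbf Y)\wedge\omega(\mathbf X,\mathbf Y)\big) \tag{3}$$
*into a Boolean combination of atoms in $\mathbf X,\mathbf Z$ and tests on variables of $\mathbf Z$, equivalent to (3) for all real $\mathbf X,\mathbf Z$.*

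*Proof.* Take new variables $\mathbf L=(l_1,\dots,l_n)$ and $\mathbf H=(h_1,\dots,h_n)$, and define
$$W:=\ \exists\mathbf Y\in\mathbb Q^n\Big(\psi\wedge\bigwedge_i l_i<y_i<h_i\Big),$$
$$V:=\ \bigwedge_i l_i<h_i\ \wedge\ \forall\mathbf Y\in\mathbb R^n\Big(\bigwedge_i l_i\le y_i\le h_i\ \to\ \omega\Big).$$
For fixed $\mathbf X$ and $\mathbf Z$, both formulas define open subsets of $\mathbb R^{2n}$. For $V$, this follows from compactness of the box. Since $\omega$ defines an open set, (3) holds if and only if $W\cap V\neq\emptyset$. Equivalently, $W\cap V$ has positive Lebesgue measure.

Convert $W$ into a normal form by Theorem 7. Consider a test $\gamma(v)\in\mathbb Q$ in it, where $v$ belongs to $\mathbf L$ or $\mathbf H$. Apply (M) to $\gamma$, and let $J_\gamma$ be the union of the resulting intervals on which $\gamma$ is a rational constant. This is a computable semialgebraic set, and it differs from $\gamma^{-1}(\mathbb Q)$ by a countable set. Replace each such test by $v\in J_\gamma$, and call the result $W'$.

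For fixed $\mathbf Z$, the sets $W$ and $W'$ differ only within countably many hyperplanes. So (3) holds if and only if $W'\cap V$ has positive measure. For fixed $\mathbf X$ and $\mathbf Z$, this set is semialgebraic with real parameters. It therefore has positive measure exactly when it has non-empty interior.

Finally, split into cases according to the truth values of the finitely many tests on $\mathbf Z$ in $W'$. In each case, "$W'\cap V$ has non-empty interior" is a first-order condition on $\mathbf X,\mathbf Z$ over the real field. Tarski's theorem makes it quantifier-free. ∎

### 4.4 Complete synthesis for pairwise specifications

**Algorithm 1.** Solving a pairwise specification $\varphi$ on input $\mathbf A$, with the oracle.

1. Substitute $\mathbf A$ for $\mathbf X$. Distribute the outer $\wedge$ over $\vee$ to obtain $\bigvee_k\big(\psi_k(\mathbf Y)\wedge\omega_k(\mathbf Y)\big)$, where $\psi_k$ collects parts of type (a) and $\omega_k$ collects parts of type (b).
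2. For each $k$, decide $\exists\mathbf Y\in\mathbb Q^n(\psi_k\wedge\omega_k)$ by Lemma 8. If all answers are negative, return $\bot$.
3. Choose a $k$ with a positive answer, and convert $\psi_k$ into a normal form by Theorem 7.
4. Enumerate $\mathbb Q^n$, and return the first $\mathbf B$ that satisfies this normal form and $\omega_k$.

*Proof of Theorem 2(1).* After the substitution, every atom of $\psi_k$ has rational coefficients and at most two variables. So Lemma 8 applies with $\mathbf X$ and $\mathbf Z$ empty, and produces a truth value. Hence line 2 returns $\bot$ exactly when there is no rational solution. Otherwise the search in line 4 terminates, and its result satisfies $\varphi(\mathbf A,\mathbf B)$. ∎

The same lemma describes the shape of the solution set.

**Corollary 9.** *For a pairwise $\varphi$ and $\mathbf A\in\mathbb Q^m$, the closure in $\mathbb R^n$ of $\{\mathbf B\in\mathbb Q^n:\varphi(\mathbf A,\mathbf B)\}$ is semialgebraic. It can be computed with the oracle.*

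*Proof.* Add the strict atom $\sum_i(y_i-w_i)^2<w_0$ to every $\omega_k$. Apply Lemma 8 with $\mathbf Z$ empty and with $(w_0,\dots,w_n)$ in the role of $\mathbf X$. The disjunction over $k$ of the results is a semialgebraic condition. The closure consists of the points $(w_1,\dots,w_n)$ that satisfy it for all $w_0>0$. ∎

### 4.5 Unconditional results for rigid and bilinear specifications

Algorithm 1 consults the oracle at run time, because the curves that it meets depend on the input. For rigid specifications, all queries can be made in advance.

**Theorem 10.** *Let $\varphi$ be a rigid pairwise specification.*

1. *Its weakest pre-condition is a Boolean combination of atoms in $\mathbf X$ and conditions $\rho(\mathbf X)\in\mathbb Q$, where $\rho:\mathbb R^m\to\mathbb R$ is semialgebraic.*
2. *For fixed $\varphi$, the weakest pre-condition is decidable by a Turing machine in time polynomial in the bit size of the input.*
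3. *Some program that uses no oracle realizes $\varphi$.*

*The pre-condition and the program can be computed from $\varphi$ with the oracle.*

*Proof.* Consider an atom $p(\mathbf X,v)\bowtie0$ that occurs in a part of type (a) and mentions an input. By rigidity, it has at most one non-input variable $v$. Let $d=\deg_vp$. For $1\le\ell\le d$, let $\rho_\ell(\mathbf X)$ be the $\ell$-th smallest real root of $p(\mathbf X,\cdot)$. Set it to $0$ if there is no such root or if this polynomial vanishes identically.

For fixed $\mathbf X$, the sign of $p(\mathbf X,v)$ is determined by the signs of the differences $v-\rho_\ell(\mathbf X)$. So the atom is equivalent to
$$\bigvee_{\sigma\in\{-1,0,1\}^d}\Big(\chi_\sigma(\mathbf X)>0\ \wedge\ \bigwedge_\ell\operatorname{sign}\big(v-\rho_\ell(\mathbf X)\big)=\sigma_\ell\Big).$$
Here $\chi_\sigma(\mathbf X)$ is $1$ if some real $v$ with sign pattern $\sigma$ satisfies the atom, and $0$ otherwise. All the functions $\rho_\ell$ and $\chi_\sigma$ are semialgebraic.

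Rewrite every such atom in this way, and replace each of these functions by a fresh free variable. Call the new variables $\mathbf Z$. The parts of type (a) now have at most two variables per atom and do not mention $\mathbf X$. After distributing, the specification has the form $\bigvee_k\big(\psi_k(\mathbf Z,\mathbf Y)\wedge\omega_k(\mathbf X,\mathbf Y)\big)$. Apply Lemma 8 to each disjunct and substitute the functions back for $\mathbf Z$. This is valid because the lemma holds for all real $\mathbf Z$, and it proves part 1.

For part 2, fix a quantifier-free formula for the graph of each $\rho$, with polynomials $p_i(\mathbf X,v)$. The number $\rho(\mathbf A)$ is a root of some $p_i(\mathbf A,\cdot)$ that is not identically zero, since otherwise the formula would hold for a whole interval of values of $v$. So $\rho(\mathbf A)\in\mathbb Q$ exactly when a rational root of one of these non-zero polynomials satisfies the formula. Rational roots can be found in polynomial time [15].

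For part 3, also compute normal forms of the $\psi_k$. They allow $\varphi(\mathbf A,\mathbf B)$ to be evaluated without the oracle, since the values of $\mathbf Z$ are then real algebraic. The program returns $\bot$ if the pre-condition fails, and otherwise searches $\mathbb Q^n$ for a solution.

The whole construction makes finitely many oracle queries and outputs an ordinary formula and an ordinary program. These exist whether or not the oracle is computable. ∎

For bilinear specifications, the oracle is not needed even during synthesis. Here the coefficients of the coupling atoms may depend on the inputs, and all other atoms may have any degree.

**Theorem 11.** *$\mathcal{RPS}_{\mathbb Q}$ is solvable on bilinear pairwise specifications.*

*Proof.* Algorithm 1 uses the oracle only through Lemma 6. We show that the instances of that lemma which arise can be solved directly.

A *Möbius map* is a map $u\mapsto(au+b)/(cu+d)$ with rational coefficients and $ad\neq bc$. Call a unary function *simple* if, after finitely many points are removed from $\mathbb R$, it is constant or a Möbius map on each remaining interval. Call a semialgebraic subset of $\mathbb R^2$ *simple* if its boundary lies in a finite union of axis-parallel lines and graphs of Möbius maps. Simple functions are closed under composition. Simple relations are closed under Boolean operations and under exchanging the coordinates, and they include all semialgebraic conditions on one variable.

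Once the input is substituted, a coupling atom has the form $auv+bu+cv+d\bowtie0$ with rational coefficients. If $ad\ne bc$, the zero set of this polynomial is the graph of a Möbius map. Otherwise the polynomial is a product of univariate ones. So all these atoms are simple, as are the atoms $l_i<y_i$ and $y_i<h_i$ of Lemma 8.

The elimination step of Theorem 7 preserves simplicity of all relations and of the functions in all tests. Indeed, let $R$ be simple.

- Every boundary point of a fibre $R(a)$ gives a boundary point of $R$. So, outside a finite set, each function $\gamma_{i\ell}$ takes its values among those of finitely many constants and Möbius maps. By (M), it is simple.
- The relation $R^+=\{(a,b):\exists\varepsilon>0\ (b,b+\varepsilon)\subseteq R(a)\}$ agrees with $R$ off the boundary of $R$. So it is simple.
- Substituting a simple function into one argument of a simple relation gives a simple relation. This is checked on each interval where the function is constant or a Möbius map.

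Hence Lemma 6 is only applied to simple functions. Their pieces can be found by search and verified by Tarski's theorem. A Möbius map takes a rational value at $u$ exactly when $u$ is rational. So on each interval $I$ of a common subdivision, $D\cap I$ is one of $\emptyset$, $I\cap\mathbb Q$, $I\setminus\mathbb Q$ and $I$, and we can tell which. This gives $T$ and $U$ without the oracle. ∎

**Example 12.** Consider the rigid specification
$$x_1<y<x_2\ \wedge\ \exists w\in\mathbb Q\,(w^2=y^3-2)\ \wedge\ \forall t\in\mathbb Q\,(t^2\ne y).$$
The elliptic curve $w^2=y^3-2$ has a connected real locus and the point $(3,5)$ of infinite order. So the rational $y$ that satisfy the second conjunct are dense in $(\sqrt[3]2,\infty)$. The third conjunct excludes values coming from the cover $w^2=t^6-2$. This curve has genus two, so it is discarded in Step 1 of Lemma 6. The weakest pre-condition is therefore $x_1<x_2\wedge x_2^3>2$.

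Now replace $y^3-2$ by $y^3-y$. The elliptic curve then has finitely many rational points, and its affine ones have $y\in\{-1,0,1\}$. The third conjunct removes $0$ and $1$. The weakest pre-condition becomes $x_1<-1<x_2$.

## 5 Conclusion

For pairwise specifications, complete rational synthesis is exactly as hard as deciding one equation in two rational unknowns, whatever the number of outputs and quantifiers. This gives a complete algorithm under (H1) and (H2). Without any hypothesis, it gives a complete algorithm for bilinear specifications and the existence of programs for rigid ones. No non-planar semialgebraic relation can be added to the quantified fragment.

We have not implemented the procedures. We claim no complexity bound for synthesis, or for the search that produces an output once the pre-condition holds. It would be useful to find subclasses for which both are efficient. Our results also leave open the case of unrestricted quantifier-free specifications with three outputs, which involves rational points on surfaces.

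## References

1. Akshay, S., Chakraborty, S., Govind, R., Joshi, A.R.: Program synthesis for non-linear real arithmetic: going beyond realizability. arXiv:2605.24263 (2026)
2. Alpöge, L., Anonymous, Claude: Effective Mordell and the abc conjecture over number fields. Lean formalizations (2026), as cited in [11]
3. Alpöge, L., Lawrence, B.: Conditional algorithmic Mordell. arXiv:2408.11653 (2024)
4. Aspvall, B., Shiloach, Y.: A polynomial time algorithm for solving systems of linear inequalities with two variables per inequality. SIAM J. Comput. 9 (1980)
5. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)
6. Bhargava, M., Burungale, A.: A Diophantine definition of $\mathbb Z$ in $\mathbb Q$. arXiv:2611.16130 (2026)
7. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
8. Cremona, J.E.: Algorithms for Modular Elliptic Curves, 2nd edn. Cambridge University Press (1997)
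9. Daans, N., Dittmann, P., Fehm, A.: Existential rank and essential dimension of diophantine sets. arXiv:2102.06941 (2021)
10. Faltings, G.: Endlichkeitssätze für abelsche Varietäten über Zahlkörpern. Invent. Math. 73 (1983)
11. Fehm, A., Hu, G.: On the existential rank of the field of rational numbers. arXiv:2612.13457 (2026)
12. Günaydın, A., Hieronymi, P.: The real field with the rational points of an elliptic curve. arXiv:0906.0528 (2009)
13. Hess, F.: Computing Riemann–Roch spaces in algebraic function fields and related topics. J. Symbolic Comput. 33 (2002)
14. Lang, S.: Fundamentals of Diophantine Geometry. Springer (1983)
15. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. 261 (1982)
16. Loos, R., Weispfenning, V.: Applying linear quantifier elimination. Comput. J. 36 (1993)
17. Marker, D., Peterzil, Y., Pillay, A.: Additive reducts of real closed fields. J. Symbolic Logic 57 (1992)
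18. Mazur, B.: The topology of rational points. Experiment. Math. 1 (1992)
19. Mekler, A., Rubin, M., Steinhorn, C.: Dedekind completeness and the algebraic complexity of o-minimal structures. Canad. J. Math. 44 (1992)
20. OpenAI: Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math (2026)
21. OpenAI: Finiteness of Tate–Shafarevich groups of abelian varieties over number fields. Preprint (2026), as cited in [11]
22. Peterzil, Y., Starchenko, S.: A trichotomy theorem for o-minimal structures. Proc. London Math. Soc. 77 (1998)
23. Poonen, B.: Computing rational points on curves. In: Number Theory for the Millennium III. A K Peters (2002)
24. Robinson, J.: Definability and decision problems in arithmetic. J. Symbolic Logic 14 (1949)
25. Safey El Din, M., Zhi, L.: Computing rational points in convex semi-algebraic sets and SOS decompositions. arXiv:0910.2973 (2009)
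26. Silverman, J.H.: The Arithmetic of Elliptic Curves, 2nd edn. Springer (2009)
27. Sun, Z.-W.: 27 unknowns for Hilbert's tenth problem over the rationals. arXiv:2610.20691 (2026)
28. Sun, Z.-W.: Diophantine representations over global fields with three unknowns. arXiv:2612.28072 (2026)

## A Appendix for Section 3

Fix a semialgebraic $R\subseteq\mathbb R^k$. In this appendix, *definable* means defined by a formula of $\mathcal L(R)$ that has only real quantifiers. Every definable set is semialgebraic, and all binary relations and unary functions are definable. Call a definable $F:\mathbb R^2\to\mathbb R$ *mixing* if it is analytic near some rational point at which both of its partial derivatives are non-zero.

**Lemma 13.** *If there is no mixing function, then every definable set is planar.*

*Proof.* We prove the following two statements by induction on $n$. Both are trivial for $n=1$.

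- $(S_n)$ Every definable subset of $\mathbb R^n$ is planar.
- $(F_n)$ For every definable $f:\mathbb R^n\to\mathbb R$, there is a finite set $\mathcal T$ of terms such that $f(\mathbf x)\in\{t(\mathbf x):t\in\mathcal T\}$ for all $\mathbf x$.

*$(S_n)$ and $(F_n)$ imply $(S_{n+1})$.* Let $S\subseteq\mathbb R^{n+1}$ be definable. Its fibres $S_{\mathbf x}\subseteq\mathbb R$ have boundedly many boundary points. The $\ell$-th of them, or $0$ if there is none, is a definable function of $\mathbf x$. By $(F_n)$, there is a finite non-empty set $\mathcal T$ of terms whose values at $\mathbf x$ include all boundary points of $S_{\mathbf x}$. Then $(\mathbf x,y)\in S$ if and only if one of the following holds.

- For some $t\in\mathcal T$, we have $y=t(\mathbf x)$ and $t(\mathbf x)\in S_{\mathbf x}$.
- For some $t\in\mathcal T$, we have $t(\mathbf x)<y$, no $t'\in\mathcal T$ satisfies $t(\mathbf x)<t'(\mathbf x)\le y$, and $S_{\mathbf x}$ contains $(t(\mathbf x),t(\mathbf x)+\varepsilon)$ for some $\varepsilon>0$.
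- We have $y<t(\mathbf x)$ for all $t\in\mathcal T$, and $S_{\mathbf x}$ is unbounded below.

Comparisons among $y$ and the terms are binary relations. The other conditions are definable conditions on $\mathbf x$ alone, so they are planar by $(S_n)$.

*For $n\ge2$, $(S_n)$ and $(F_{n-1})$ imply $(F_n)$.* Let $f$ be definable. Being semialgebraic, it is analytic on each of finitely many connected open sets whose union is dense in $\mathbb R^n$. Let $V$ be one of these sets.

Suppose that two partial derivatives of $f$ are not identically zero on $V$. By analyticity, their product is non-zero at some rational point. Fixing the other coordinates at that point gives a mixing function, which is excluded. So all partial derivatives vanish on $V$, except possibly the one with respect to some $x_i$.

On a small rational box in $V$, the function $f$ is then a semialgebraic function of $x_i$ alone. Hence $P(x_i,f(\mathbf x))=0$ on this box for some non-zero $P\in\mathbb Q[u,v]$. By analytic continuation, the identity holds on all of $V$.

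For each $V$ and each $\ell\le\deg_vP$, take the term giving the $\ell$-th real root of $P(x_i,\cdot)$, with value $0$ where this is undefined. Let $\mathcal T_0$ be the set of all these terms, and put
$$B=\{\mathbf x: f(\mathbf x)\ne t(\mathbf x)\text{ for all }t\in\mathcal T_0\}.$$
Inside each $V$, the set $B$ lies in the finitely many hyperplanes on which $P(x_i,\cdot)$ vanishes identically. So $B$ has empty interior.

The set $B$ is definable. By $(S_n)$, it is a Boolean combination of sign conditions on non-zero polynomials in two variables. Having empty interior, it lies in the union of their zero sets. It is therefore covered by finitely many sets $\{x_i=\delta(x_j)\}$, where $i\ne j$ and $\delta$ is a unary function, possibly constant. On each of these sets, $f$ agrees with a definable function of the $n-1$ variables other than $x_i$. Apply $(F_{n-1})$ to these functions, and add the resulting terms to $\mathcal T_0$. ∎

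**Lemma 14.** *If there is a mixing function, then addition and multiplication on $\mathbb R$ are definable.*

*Proof.* Let $F(u,v)$ be mixing. Translations by algebraic numbers are unary functions, so we may assume that the point in question is $(0,0)$ and that $F(0,0)=0$. After composing $F$ with the local inverse of $v\mapsto F(0,v)$, we may also assume that $F(0,t)=t$ for small $t$. Restrict $F$ to a small rational open square about the origin on which it is analytic and $\partial_uF\neq0$. Write $F_t=F(\cdot,t)$ and $a(t)=\partial_uF(0,t)$.

*Multiplication near $1$.* Let $h(t)=t+t^2$. For small $t$, put
$$g_t=F_{h(t)}^{-1}\circ h\circ F_t .$$
This is a definable family of functions. Each is analytic near $0$ and satisfies $g_t(0)=0$. By the chain rule,
$$\mu(t):=g_t'(0)=\frac{(1+2t)\,a(t)}{a(t+t^2)}=1+2t+O(t^2).$$
The function $\mu$ is semialgebraic and analytic, with $\mu(0)=1$ and $\mu'(0)=2$. So it has a semialgebraic inverse on a rational open interval $J\ni1$. This inverse is a function of one variable, so it is definable.

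For $s\in J$, put $G_s=g_{\mu^{-1}(s)}$. Then $G_s(0)=0$ and $G_s'(0)=s$. Whenever $s$, $t$ and $st$ lie in $J$, we have
$$st=\inf\{r\in J:\ G_s(G_t(u))<G_r(u)\text{ for all sufficiently small }u>0\}.$$
Indeed, comparing derivatives at $0$ shows that this set contains every $r\in J$ above $st$ and none below it. Hence multiplication is definable near $(1,1)$.

*Both operations near $0$.* For $s,t$ near $1$, the identity
$$\frac{s+t}2=s\cdot\frac{1+t\cdot s^{-1}}2$$
uses only unary functions and products of numbers near $1$. Taking $s=1+x$ and $t=1+y$ shows that $x+y$ is definable near $(0,0)$. The same then holds for
$$xy=\big((1+x)(1+y)-1\big)-(x+y).$$
So both operations are definable on $(-\varepsilon,\varepsilon)^2$ for some rational $\varepsilon>0$.

*Both operations on $\mathbb R$.* Choose a rational $\delta$ with $0<\delta<\min(\varepsilon,1/2)$. The unary functions $n(x)=\delta x/(1+x^2)$ and $d(x)=\delta/(1+x^2)$ are bounded in absolute value by $\delta$, and $x=n(x)/d(x)$. Thus
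$$xy=z\iff n(x)\,n(y)\,d(z)=n(z)\,d(x)\,d(y),$$
$$x+y=z\iff\big(n(x)\,d(y)+n(y)\,d(x)\big)\,d(z)=n(z)\,d(x)\,d(y).$$
All intermediate values on the right-hand sides lie in $(-\varepsilon,\varepsilon)$. So both relations are definable. ∎

*Proof of Theorem 4.* Suppose that $R$ is planar. Each occurrence of $R$ can then be replaced by a Boolean combination of atoms in at most two variables. A specification with at most two variables per atom is rigid pairwise, and Theorem 10 provides a program for it.

Suppose that $R$ is not planar. By Lemmas 13 and 14, addition and multiplication are definable. Since $\mathcal L(R)$ also has rational quantifiers, every set that is first-order definable in the field $\mathbb Q$ is defined by a formula of $\mathcal L(R)$. By Robinson's theorem [24], $\mathbb Z$ is such a set, and hence so is every computably enumerable subset of $\mathbb Z$. Let $\kappa(x)\in\mathcal L(R)$ define an undecidable one. A program realizing $\kappa(x)\wedge y=0$ would decide this set, so there is no such program.

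To decide which case holds, run two searches in parallel. The first looks for a Boolean combination of binary relations equivalent to $R$. The second looks for formulas of $\mathcal L(R)$, with real quantifiers only, that define addition and multiplication. Each candidate can be checked by Tarski's theorem. By Lemmas 13 and 14, at least one search succeeds. They cannot both succeed, since the specification $\kappa(x)\wedge y=0$ would then both have and lack a realizing program. ∎
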